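\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\STR}{\textit{STR}}
\newcommand{\REP}{\textit{REP}}
\newcommand{\RAN}{\textit{RAN}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tl}{\underline{\mathbb{T}}}
\newcommand{\Tu}{\overline{\mathbb{T}}}
\newcommand{\A}{\mathbb{A}}

\title{Extreme Jurors and Minority Jurors:\\ A Short Proof of the Comparison between\\ Struck and Strike and Replace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that potential jurors are independent draws from a continuous distribution and that each party has at least one peremptory challenge. Moro and Van der Linden showed that, in equilibrium, the Struck procedure is less likely than Strike and Replace to seat sufficiently extreme jurors. We give a short proof that does not require solving the Strike and Replace game. Under any Markov strategies, optimal or not, that procedure reduces to random selection with positive probability, and a union bound for Struck finishes the argument. With one further lemma, the same approach proves their companion result: in equilibrium, Strike and Replace better represents a vanishing minority if the group distributions have continuous limits that do not overlap.
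\end{abstract}

\section{Introduction}

Before an American jury is sworn, each side may usually remove a fixed number of potential jurors without giving a reason. These \emph{peremptory challenges} are supposed to keep strongly partial people off the jury, and they are often blamed for keeping minorities off it too. Courts administer them in two main ways. Under the Struck procedure (\STR), the parties see the whole panel and then challenge. Under Strike and Replace (\REP), they must decide on each juror before seeing the next.

\citet{MV} compare the two procedures in a model with independent, continuously distributed jurors, which we recall in Section~\ref{sec:model}. Their main result is that \STR{} is less likely than \REP{} to seat sufficiently extreme jurors. Their companion result is that it is also less likely to seat members of a sufficiently small and polarized minority.\footnote{These are their Propositions 1 and 3. All references to their numbering and proofs are to the arXiv version.}

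The purpose of this paper is to simplify the proofs. The idea, illustrated in Section~\ref{sec:example}, is that in each state of \REP{} one of two things is true. Either a challenge occurs with positive probability, or the next juror is seated whoever she is. By following a challenge whenever one is possible, we reach a jury made of unscreened draws from the population. Hence, if extreme jurors have frequency $q$, \REP{} seats $x$ of them with probability at least a constant times $q^x$. \STR{} needs $x+1$ of them in the panel, which has probability at most a constant times $q^{x+1}$.

In Section~\ref{sec:extreme} we obtain the main result in this way, for both tails of the distribution. The only property of play under \REP{} that we use is that it is Markov, so the result also holds for Markov strategies that are not optimal. In Section~\ref{sec:minority} we obtain the companion result, for equilibrium play and a vanishing minority whose distribution is separated from the majority's in the limit. As in the original, the majority's limit distribution is continuous. Section~\ref{sec:ext} records two by-products.

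\subsection*{Related Literature}

Sequential challenges were modeled as a game by \citet{RKD} and \citet{BD}, and we use the equilibrium of the latter. \citet{Flanagan} compares \STR{} with random selection. More recently, \citet{Huey} studies how challenges affect the diversity of juries, while \citet{CKNS} and \citet{Takatsuji} design alternative procedures.

The closest work is \citet{MV}, whose proofs are the only earlier ones that we know. For extreme jurors, they condition on the number of such jurors in the panel. They use the equilibrium thresholds to construct panels on which the plaintiff runs out of challenges, and count the favorable orderings of those panels. They conclude with a lemma on binomial ratios, derived from the incomplete beta function and l'H\^opital's rule. Our proof of this result needs none of these steps.

We do owe them two ideas: that the comparison is between $x$ and $x+1$ rare jurors, and that early challenges let rare jurors through. The new step is Lemma~\ref{lem:path}, a minorization of the kind familiar from Doeblin's condition for Markov chains. For minorities, we follow them in using the continuity of the thresholds (their Lemma 2), which we reprove in a few lines. Their argument also uses, without proof, that the thresholds lie strictly inside the support. We include a proof of this fact and claim no priority for it.

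\section{Model}\label{sec:model}

A jury of $j\ge1$ members is to be chosen. The \textbf{defendant} has $d\ge1$ challenges, the \textbf{plaintiff} has $p\ge1$, and $n=j+d+p$. Potential jurors are drawn independently. Each belongs to group $a$ with probability $r$ and to group $b$ otherwise, and a member of group $g$ has a \textbf{conviction probability} distributed as $C_g$. These distributions are continuous, meaning that they have no atoms, and they are supported in $[0,1]$. We write $C$ for the conviction probability of a draw from the whole population and $F$ for its distribution function. The endpoints of the support of $C$ are $0$ and $1$ unless stated otherwise. The plaintiff maximizes, and the defendant minimizes, the expected product of the seated jurors' conviction probabilities.

Under \STR, the parties observe a \textbf{panel} of $n$ jurors. We always consider its equilibrium, in which the plaintiff removes the $p$ lowest conviction probabilities and the defendant removes the $d$ highest.

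Under \REP, jurors appear one at a time until $j$ are seated. Each is either seated or dismissed at the cost of one challenge to one party. The \textbf{state} $s=(\kappa,\delta,\pi)$ lists the seats still open and the challenges left to the defendant and to the plaintiff. Play is \textbf{Markov} if the outcome of each round depends only on the state and on the juror presented.

The equilibrium of \REP, due to \citet{BD}, is Markov. The rest of this section describes it and is not needed for the proof of the main result. Let $sJ$, $sD$ and $sP$ be the states obtained from $s$ by lowering $\kappa$, $\delta$ and $\pi$, respectively, by one. These operations commute, so that for instance $sPJ=sJP$. Let $V(s)>0$ be the equilibrium expectation of the product over the seats still open, with $V(s)=1$ if $\kappa=0$. Seating a juror with conviction probability $c$ is worth $cV(sJ)$, and the two challenges are worth $V(sP)$ and $V(sD)$. A spare challenge can be left unused, so $V(sP)\le V(s)\le V(sD)$. By backward induction, the plaintiff challenges below $t_P(s)$ and the defendant above $t_D(s)$, where
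\begin{equation}\label{eq:thr}
t_P(s)=\frac{V(sP)}{V(sJ)},\qquad t_D(s)=\frac{V(sD)}{V(sJ)},
\end{equation}
and, for $\kappa\ge1$,
\begin{equation}\label{eq:rec}
\begin{aligned}
V(s)&=\E\min\bigl\{V(sD),\ \max\{V(sP),\,C\,V(sJ)\}\bigr\}\\
&=\E\max\bigl\{V(sP),\ \min\{V(sD),\,C\,V(sJ)\}\bigr\}.
\end{aligned}
\end{equation}
Here and below, a term that involves an unavailable challenge is deleted.

\section{Following the challenges: An illustrative example}\label{sec:example}

Let $j=d=p=1$ and $C\sim U[0,1]$. \STR{} seats the median of three draws, which lies below $c$ with probability $3c^2-2c^3<3c^2$.

In the equilibrium of \REP, the plaintiff challenges the first juror with probability $3/8$. If that happens, the defendant challenges the second with probability $1/2$, and the third juror is then seated unscreened. So \REP{} seats a juror below $c$ with probability at least $3c/16$. This exceeds the probability under \STR{} whenever $0<c\le1/16$.

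The values $3/8$ and $1/2$ hardly matter, since any positive numbers would give a bound that is linear in $c$. Nor does it matter if one of them is zero. Should the defendant never challenge, the \emph{second} juror would be seated unscreened, and the bound would become $3c/8$. Should neither party ever challenge, it would be $c$. This is why the equilibrium can be left out of the proof.

\section{Excluding extreme jurors}\label{sec:extreme}

Let $\Tl_M(x;c)$ be the probability that procedure $M$ seats at least $x$ jurors whose conviction probability is at most $c$. Define $\Tu_M(x;c)$ in the same way for conviction probabilities of at least $c$.

\begin{prop}\label{prop:extreme}
Let play under \REP{} be the equilibrium, or any other Markov play. There are $\underline c>0$ and $\overline c<1$ such that, for every $x\in\{1,\dots,j\}$,
\begin{align*}
\Tl_{\STR}(x;c)&<\Tl_{\REP}(x;c)\quad\text{for all }c\in(0,\underline c),\\
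\Tu_{\STR}(x;c)&<\Tu_{\REP}(x;c)\quad\text{for all }c\in(\overline c,1).
\end{align*}
\end{prop}

The proofs are collected in the appendix. For equilibrium play, this is Proposition 1 of \citet{MV} together with the upper-tail version that they mention. The proof consists of the two bounds
\[
\Tl_{\STR}(x;c)\le 2^nF(c)^{x+1},\qquad \Tl_{\REP}(x;c)\ge\beta F(c)^x,
\]
where $\beta>0$ depends on the play but not on $x$ or $c$. In the equilibrium of the example, $\beta=3/16$.

\section{Representing minorities}\label{sec:minority}

Consider a sequence of populations $(C_a^i,C_b^i,r^i)$, with $j$, $d$ and $p$ fixed. Following \citet{MV}, we assume that
\begin{enumerate}
\item[(i)] $r^i>0$ and $r^i\to0$;
\item[(ii)] $C_a^i$ and $C_b^i$ converge in distribution to $C_a^*$ and $C_b^*$, where $C_b^*$ is continuous and, for independent draws, either $\p(C_a^*>C_b^*)=0$ or $\p(C_a^*<C_b^*)=0$.\footnote{Continuity of the limit falls under their standing assumption that all distributions are continuous; see the footnote in the proof of their Lemma 2. It cannot simply be dropped. If $C_a^i$ and $C_b^i$ are both $Beta(i,i)$, then both limits are the constant $1/2$ and the rest of (ii) holds. But group and conviction probability are independent, so the number of minority jurors is binomial with parameters $(j,r^i)$ under both procedures.}
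\end{enumerate}
Let $\A^i_M(x)$ be the probability that, in population $i$, the equilibrium of $M$ seats at least $x$ members of group $a$.

\begin{prop}\label{prop:minority}
Under (i) and (ii), there is a $k$ such that $\A^i_{\STR}(x)<\A^i_{\REP}(x)$ for all $i>k$ and all $x\in\{1,\dots,j\}$.
\end{prop}

This is Proposition 3 of \citet{MV}. The argument is parallel to the previous one. \REP{} seats $x$ minority jurors with probability at least $\beta^i(r^i)^x$. \STR{} can do so only if some further panel member is at least as extreme as one of them, and this costs a factor that tends to zero.

The strategies now vary with $i$, however, so we must check that $\beta^i$ stays away from zero. Here optimality does matter. In the setting of Section~\ref{sec:example}, let $C_a\sim U[0,r]$ and $C_b\sim U[r,1]$ with $r<1$. Suppose that the plaintiff challenges exactly the members of group $a$ and the defendant never challenges. Then \REP{} seats a minority juror with probability $r^2$, which is less than the $3r^2-2r^3$ of \STR. Lemma~\ref{lem:thr} shows that equilibrium play is different: even in the limit, the plaintiff challenges some majority jurors.

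\section{Extensions}\label{sec:ext}

\subsection{Random selection}
Drawing the jury at random (\RAN) is the Markov play of \REP{} in which nobody challenges. Proposition~\ref{prop:extreme} therefore also compares \STR{} with \RAN. This recovers Proposition 2 of \citet{MV} for $x\ge1$, which extends the case $x=j$ due to \citet{Flanagan}.

\subsection{Different numbers of challenges}
Our proofs bound each procedure separately. Both propositions thus remain true if the two procedures grant different numbers of challenges, as long as each party has at least one. In particular, the conclusion of Proposition 4 of \citet{MV} holds without its hypothesis on minority representation.

\section{Conclusion}

For sufficiently extreme jurors, the ranking of the two procedures does not depend on the parties playing \REP{} well. Under Markov play, a finite stock of challenges cannot prevent \REP{} from acting as a lottery some of the time, while \STR{} always removes the most extreme panel member on each side. Optimality is needed only when the population and the strategies vary together, as they do for a vanishing minority.

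\appendix
\section{Appendix}

\subsection{Preliminary results}

Proposition~\ref{prop:extreme} uses only the first of the two lemmas.

\subsubsection*{\REP{} reduces to random selection with positive probability}

\begin{lem}\label{lem:path}
For any Markov play there is a $\beta>0$ with the following property. If a class of jurors has frequency $q$ in the population and $1\le x\le j$, then \REP{} seats at least $x$ members of the class with probability at least $\beta q^x$.
\end{lem}

\begin{proof}
Trace one path of states from $(j,d,p)$ as follows. If in the current state some party challenges with positive probability, take that challenge as the next step (the plaintiff's, if both qualify). Otherwise the juror is seated with probability one, and we take that step. The path ends after $j$ seating steps and at most $d+p$ challenges. Let $\beta>0$ be the product of the probabilities of its challenges, with an empty product equal to $1$.

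Consider the event that play follows this path and the first $x$ seated jurors belong to the class. Since play is Markov, this event places a separate condition on each of the independent draws. The challenges together contribute the factor $\beta$. Each of the first $x$ seating steps contributes $q$, and each later one contributes $1$. So the event has probability $\beta q^x$.
\end{proof}

\subsubsection*{Equilibrium thresholds are interior and continuous}

\begin{lem}\label{lem:thr}
Let $C$ be continuous on $[0,1]$, let $\ell<h$ be the endpoints of its support, and let $s=(\kappa,\delta,\pi)$ be a state with $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $\pi\ge1$ then $t_P(s)>\ell$. If $\delta\ge1$ then $t_D(s)<h$.
\item[(b)] If $C^i$ converges in distribution to $C$, then the thresholds for $C^i$ converge to those for $C$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:thr}, the claims are $V(sP)>\ell V(sJ)$ and $V(sD)<hV(sJ)$. We use induction on $\kappa+\delta+\pi$ and the fact that $\ell<C<h$ almost surely. If $\kappa=1$, then $V(sJ)=1$, while $V(sP)$ and $V(sD)$ are expected conviction probabilities of a single juror, so both claims hold.

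Let $\kappa\ge2$ and $\pi\ge1$. The first form of \eqref{eq:rec} gives
\begin{align*}
V(sP)&\ge\E\min\bigl\{V(sDP),\ C\,V(sJP)\bigr\},\\
\ell V(sJ)&=\E\min\bigl\{\ell V(sDJ),\ \max\{\ell V(sJP),\,\ell C\,V(sJJ)\}\bigr\}.
\end{align*}
Each entry of the upper minimum almost surely exceeds the corresponding entry of the lower one. For the first entries, which are both absent if $\delta=0$, this is the induction hypothesis at $sD$. For the second entries it follows from $C>\ell$ and the induction hypothesis at $sJ$. Hence $V(sP)>\ell V(sJ)$.

For $\kappa\ge2$ and $\delta\ge1$, the second form of \eqref{eq:rec} gives
\begin{align*}
V(sD)&\le\E\max\bigl\{V(sPD),\ C\,V(sJD)\bigr\},\\
hV(sJ)&=\E\max\bigl\{hV(sPJ),\ \min\{hV(sJD),\,hC\,V(sJJ)\}\bigr\}.
\end{align*}
Now each upper entry is almost surely smaller than the corresponding lower one, by the induction hypothesis at $sP$ (if $\pi\ge1$) and at $sJ$, and because $C<h$. Hence $V(sD)<hV(sJ)$.

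(b) The integrand in \eqref{eq:rec} is a bounded continuous function of $C\in[0,1]$. Changing the successor values by at most $\eta$ changes it by at most $\eta$. By induction on $\kappa+\delta+\pi$, all values converge. Their limits are positive, so the ratios \eqref{eq:thr} converge too.
\end{proof}

\subsection{Proof of Proposition \ref{prop:extreme}}

Take $\beta$ from Lemma~\ref{lem:path} and fix $c\in(0,1)$. Call a juror extreme if her conviction probability is at most $c$, and let $q=F(c)>0$. If \STR{} seats $x$ extreme jurors, then the lowest member of the panel, whom the plaintiff removes, is extreme as well. So the panel contains $x+1$ extreme jurors. There are at most $2^n$ sets of positions that they could occupy. Therefore, whenever $q<2^{-n}\beta$,
\[
\Tl_{\STR}(x;c)\ \le\ 2^nq^{x+1}\ <\ \beta q^x\ \le\ \Tl_{\REP}(x;c).
\]
Since $F(c)\to0$ as $c\to0$, this holds for all sufficiently small $c$. For the upper tail, take $q=1-F(c)$ and use the highest member of the panel, whom the defendant removes. \qed

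\subsection{Proof of Proposition \ref{prop:minority}}

Let $C^i$ be a draw from population $i$, with distribution function $F^i$. By (i) and (ii), $C^i$ converges in distribution to $C_b^*$.

First consider \REP. With probability
\[
\beta^i=\prod_{\pi=1}^{p}F^i\bigl(t_P^i(j,d,\pi)\bigr)\ \prod_{\delta=1}^{d}\Bigl[1-F^i\bigl(t_D^i(j,\delta,0)\bigr)\Bigr],
\]
the plaintiff challenges the first $p$ jurors and the defendant the next $d$. The jury is then a random sample, so $\A^i_{\REP}(x)\ge\beta^i(r^i)^x$. Because $C_b^*$ is continuous, the $F^i$ converge uniformly. By Lemma~\ref{lem:thr}(b), $\beta^i$ therefore converges to the same product computed for $C_b^*$, which is positive by Lemma~\ref{lem:thr}(a).

Next consider \STR, and suppose that $\p(C_a^*>C_b^*)=0$. Let $\varepsilon^i=\p(C^i\le C_a^i)$ for independent draws. The pair $(C^i,C_a^i)$ converges in distribution to $(C_b^*,C_a^*)$, and the event is closed. The portmanteau theorem \citep[Theorem 2.1]{Billingsley} thus gives
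\[
\limsup_i\varepsilon^i\le\p(C_b^*\le C_a^*)=0,
\]
where ties have probability zero because $C_b^*$ is continuous.

If \STR{} seats $x$ minority jurors, then the panel contains $x$ minority jurors and one further member, removed by the plaintiff, who is no higher than the first of them. There are at most $n^{x+1}$ ordered choices of these $x+1$ positions, and each meets these conditions on groups and conviction probabilities with probability $(r^i)^x\varepsilon^i$. Hence, for all $x\le j$ and all sufficiently large $i$,
\[
\A^i_{\STR}(x)\ \le\ n^{x+1}\varepsilon^i(r^i)^x\ <\ \beta^i(r^i)^x\ \le\ \A^i_{\REP}(x).
\]
If instead $\p(C_a^*<C_b^*)=0$, take $\varepsilon^i=\p(C^i\ge C_a^i)$ and use a member removed by the defendant. \qed

\end{document}
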